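# Gain estimation from rest using minimum-phase inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for the input that an unknown linear system amplifies the most, when each of $T$ noisy experiments has $N$ samples and starts from rest. Existing bandit formulations restrict the input to a grid of frequencies and neglect the transient. We keep the transient, allow every unit-norm input, and determine the optimal regret. For almost every system it is $(C+o(1))\log T$, with an explicit constant $C$. In the worst case it is of order $\sqrt{NT}$, without logarithmic factors, although the arms form a whole sphere in $\mathbb R^N$. One deterministic policy attains both bounds without knowing the noise spectrum. Thompson Sampling, which is asymptotically optimal in the steady-state model, incurs twice the optimal regret. The upper bounds rest on a consequence of causality: a single minimum-phase input can replace any mixture of inputs.

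## 1 INTRODUCTION

Robust control design requires a bound on the gain of the modelling error. No model of this error is available, so its gain is measured by experiments that search for the most amplified input.

Müller and Rojas [1] cast this search as a multi-armed bandit. The system is brought to rest and excited for $N$ samples by a sinusoid, and the agent observes the frequency response at that frequency plus noise. They derive a logarithmic regret lower bound and show that Thompson Sampling (TS) attains it.

This observation model is a steady-state description, whereas an experiment that starts from rest also contains a transient. The transient has two effects. The most amplified input of length $N$ is in general not a sinusoid, and each experiment carries information about all frequencies. We therefore ask: *what is the optimal regret of the experiment as it is actually run, from rest and with a free choice of input?*

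The problem now looks harder. There is a continuum of arms, the reward is a convex function to be maximized over a sphere, and even linear bandits on that sphere have worst-case regret of order $N\sqrt T$. We show that causality makes its worst-case regret that of a bandit with $N$ arms.

**Our contributions:**

1. a lower bound $C\log T$, with $C$ explicit, that holds for every policy at almost every system, and a worst-case lower bound of order $\sqrt{NT}$ (Theorems 1 and 2);
2. a deterministic policy that matches both bounds and also has a finite-time gap-dependent guarantee (Theorem 3);
3. a proof that TS has regret $(2C+o(1))\log T$ (Theorem 4);
4. a gain estimator that, in white noise, asymptotically attains the Cramér–Rao bound over all adaptive designs (Corollary 1).

Section 2 states the problem. Section 3 gives the lower bounds and the policy, and Section 4 proves the main inequality. Optimality is shown in Section 5. Section 6 treats gain estimation and Section 7 concludes. One auxiliary lemma is proved in the appendix.

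### 1.1 Related work

The bandit view of gain estimation originates in [2] and is developed in [1, 3]. In [2, 3] the agent may spread its power over several frequencies. All three papers use a finite grid and steady-state observations, and their optimality results are asymptotic in $T$.

The finite-length model used here underlies the power iterations of [4], which obtain the adjoint of the system by time reversal. Noise makes these iterations biased [5]. The distance between the finite-length gain and the $\mathcal H_\infty$-norm is bounded in [6], and [7] gives minimax lower bounds on the estimation error. To our knowledge, neither the optimal constant nor the minimax rate of the regret was known for this model.

General-purpose results do not give these rates. Confidence-ellipsoid analyses with $N$ unknown parameters lead to $N\sqrt T$ up to logarithms [8]. The noisy power method [9] has guarantees for its final iterate that involve spectral gaps and logarithmic factors. Bandit PCA [10, 11] has the same arms as our problem, but scalar feedback and adversarial matrices. At full rank its minimax regret is $N^{3/2}\sqrt T$ up to logarithms [11].

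We borrow several tools. Lemma 1(a) is a multichannel form of Robinson's energy-delay theorem (see [12]), and Lemma 1(d) belongs to Carathéodory–Fejér theory [13]. Our potential is the matrix version [14] of the square-root regularizer of [15]. Its data-driven tuning is in the spirit of [16], and the gap-dependent bound uses the self-bounding argument of [17]. Lower bounds at almost every parameter go back to Rissanen [18], and sharp logarithmic regret caused by estimation error is familiar in adaptive control [19]. The main new ingredient is Lemma 1(b), which shows that deconvolution by a minimum-phase spectral factor has exactly the variance that the matrix potential requires.

## 2 MODEL SETUP AND PROBLEM STATEMENT

Fix $N\ge2$ and identify $a\in\mathbb R^N$ with the polynomial $a(z)=\sum_{m<N}a_mz^m$. For a power series $a$, let $L(a)$ be the $N\times N$ lower-triangular Toeplitz matrix whose first column holds the first $N$ coefficients of $a$. Let $J$ reverse the order of the coordinates. For series $a,a'$ and vectors $g,u$,

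$$L(a)L(a')=L(aa'),\qquad L(g)u=L(u)g,\qquad JL(a)J=L(a)^\top. \tag{1}$$

In particular, $JL(a)$ is symmetric. We write $\|\cdot\|$ for the Euclidean and operator norms.

Let $g\in\mathbb R^N$ contain the first $N$ impulse response coefficients of the unknown causal system. The later coefficients do not affect an experiment from rest. At round $t$, a policy chooses a unit vector $u^t\in\mathbb R^N$ from past data, possibly at random, and observes

$$y^t=L(g)u^t+e^t,\qquad e^t\sim\mathcal N(0,\Sigma).$$

The noise is independent across rounds. Its covariance $\Sigma\succ0$ is arbitrary, so it may be coloured. The gain, the loss of an input, and the regret are

$$\beta=\|L(g)\|,\qquad \ell_g(u)=\beta-\|L(g)u\|,\qquad R(T)=\sum_{t=1}^T\ell_g(u^t).$$

Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $JL(g)$, ordered so that $\beta=|\lambda_1|\ge\dots\ge|\lambda_N|$. Put $\Delta_i=\beta-|\lambda_i|$ and $\sigma_i^2=v_i^\top J\Sigma Jv_i$.

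**Definition 1** *The system $g$ is* simple *if $\Delta_2>0$. In that case,*

$$C(g)=\frac1{2\beta}\sum_{i=2}^N\frac{\lambda_1+\lambda_i}{\lambda_1-\lambda_i}\,\sigma_i^2 . \tag{2}$$

Every term in (2) is positive. Lebesgue-almost every $g$ is simple. Indeed, the discriminant of $L(g)^\top L(g)$ is a polynomial in $g$, and it is nonzero at $g=1+z$, where this matrix is irreducible and tridiagonal.

Below, $c$ denotes universal constants. Constants in $O(\cdot)$ may depend on $N$, $g$, $\Sigma$ and the tuning of the policy.

## 3 MINIMUM-PHASE POLICIES AND LOWER BOUNDS

Let $Q\succeq0$ be a real $N\times N$ matrix of unit trace. By the Fejér–Riesz theorem, there is a unique real polynomial $u$ of degree less than $N$, with $u_0>0$ and no zeros in $|z|<1$, such that

$$|u(z)|^2=\sum_{r,s}Q_{rs}z^{r-s}\qquad\text{for }|z|=1 .$$

We write $u=\mathrm{mp}(Q)$ and call $\pm u$ *minimum-phase inputs*. Averaging over the circle gives $\|u\|=1$.

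**Lemma 1** *Let $u=\mathrm{mp}(Q)$.*

*(a) For every $h\in\mathbb R^N$, $\|L(h)u\|^2\ge\operatorname{tr}\big(L(h)QL(h)^\top\big)$.*

*(b) For $e\in\mathbb R^N$, the matrix $F=JL(e/u)$ satisfies $\operatorname{tr}(FQF)\le\|e\|^2$. If $e$ is random and $\mathbb E\{ee^\top\}\preceq\sigma^2I$, then $\mathbb E\{FQF\}\preceq\sigma^2I$.*

*(c) $\|L(u)^{-1}\|$ is bounded by a constant depending only on $N$.*

*(d) If $g$ is simple, then $v_1$ is a minimum-phase input.*

*Proof:* Write $Q=\sum_iq_iq_i^\top$ and $\theta_i=q_i/u$. These rational functions have no poles in $|z|<1$, and $\sum_i|\theta_i|^2=1$ at all but finitely many points of the circle. Hence they have no poles on the circle either. Truncation and Parseval's identity give $\sum_i\|L(\theta_i)x\|^2\le\|x\|^2$ for every $x$, that is,

$$\sum_iL(\theta_i)^\top L(\theta_i)\preceq I. \tag{3}$$

Since $L(h)q_i=L(\theta_i)L(h)u$, part (a) follows.

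Next, $Fq_i=JL(\theta_i)e$, so (3) gives the trace bound in (b). By (1),

$$\mathbb E\{FQF\}\preceq\sigma^2\sum_iJL(\theta_i)L(\theta_i)^\top J=\sigma^2\sum_iL(\theta_i)^\top L(\theta_i)\preceq\sigma^2I .$$

For (c), write $u=u_0\prod_i(1-a_iz)$ with $|a_i|\le1$. Then $1=\|u\|\le2^{N-1}u_0$. Thus $L(u)$ has entries bounded by one and determinant at least $2^{-N(N-1)}$.

Finally, (a) shows that $\mathrm{mp}(v_1v_1^\top)$ attains the gain $\beta$. For a simple system, only $\pm v_1$ do so. ∎

Part (a) says that $\mathrm{mp}(Q)$ yields at least the expected output energy of any random input with second moment $Q$, for all systems at once. Parts (c) and (d) say that an input that is optimal for one simple system is informative about every system.

For a policy with minimum-phase inputs, define

$$\hat g^t=L(u^t)^{-1}y^t,\qquad \bar g^t=\frac1t\sum_{s\le t}\hat g^s .$$

The errors $\hat g^t-g$ are martingale differences with bounded fourth moments, so Burkholder's inequality gives

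$$\mathbb E\|\bar g^t-g\|^4=O(t^{-2}). \tag{4}$$

**Remark 1** *Bound (4) also holds for inputs taken from a finite set of cosines, since these have $u_0\ne0$. Playing the cosine that is best for $\bar g^t$ then has bounded expected regret relative to the best cosine. The mechanism behind the lower bound of [1] therefore disappears once the transient is used. Our logarithmic term has a different origin, namely the error in estimating $v_1$.*

To quantify this error, let $g$ be simple. The eigenvector $v_1$ has a smooth branch near $g$, whose Jacobian we denote by $v_1'$. Set

$$W_g=\frac{\beta^2I-L(g)^\top L(g)}{2\beta},\qquad M_g=v_1'^\top W_gv_1',\qquad V_g=L(v_1)^{-1}\Sigma L(v_1)^{-\top}.$$

**Lemma 2** *Let $g$ be simple. Then $\ell_g(u)\ge u^\top W_gu$ for all unit $u$, and $\operatorname{tr}(M_gV_g)=C(g)$. If $v$ is any top right singular vector of $L(g+h)$, then, uniformly over $h\in\mathbb R^N$,*

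$$\ell_g(v)=h^\top M_gh+O(\|h\|^3). \tag{5}$$

*Proof:* The identity $\ell_g(u)=2\beta\,u^\top W_gu/(\beta+\|L(g)u\|)$ gives the first claim. Together with $W_gv_1=0$ and $\pm v=v_1+v_1'h+O(\|h\|^2)$, it gives (5) for small $h$. For the other $h$, (5) holds because $\ell_g$ is bounded. First-order perturbation theory and (1) yield

$$v_1'h=\sum_{i\ge2}\frac{v_i^\top JL(v_1)h}{\lambda_1-\lambda_i}\,v_i .$$

If $h\sim\mathcal N(0,V_g)$, the $i$th numerator has variance $\sigma_i^2$. Since $W_gv_i=(\lambda_1^2-\lambda_i^2)v_i/(2\beta)$, we obtain $\operatorname{tr}(M_gV_g)=C(g)$. ∎

The first lower bound requires no uniform efficiency assumption.

**Theorem 1** *Fix $\Sigma$ and any policy, which may know $\Sigma$. For Lebesgue-almost every $g$,*

$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge C(g)\ \text{ almost surely},\qquad \liminf_{T\to\infty}\frac{\mathbb E\{R(T)\}}{\log T}\ge C(g).$$

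*Proof:* We reduce the bandit to estimation from independent observations. Fix $\epsilon\in(0,1)$ and a simple system $g^\circ$ with optimal input $v^\circ$. Put $V=(1-\epsilon)V_{g^\circ}$.

Call a unit vector *near* if it lies within $\delta$ of $v^\circ$ or $-v^\circ$, and *far* otherwise. Choose $\delta\in(0,1/2]$ so that $L(u)VL(u)^\top\preceq\Sigma$ for all near $u$. Choose an integer $m$ so that $L(u)VL(u)^\top\preceq m\Sigma$ for all unit $u$.

Given independent $Z_1,Z_2,\dots\sim\mathcal N(g,V)$, we can simulate the experiments without knowing $g$. We answer a near input $u$ by $L(u)Z$, with one fresh $Z$, plus independent Gaussian noise that raises the covariance to $\Sigma$. For a far input we do the same with the average of $m$ fresh vectors.

If $Z_s$ is used for a near input $u$, let $w_s$ be whichever of $\pm u$ is within $\delta$ of $v^\circ$. Otherwise let $w_s=v^\circ$. Then $w_s$ depends only on $Z_1,\dots,Z_{s-1}$ and auxiliary randomness.

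The loss $\ell_{g^\circ}$ vanishes at $v^\circ$ and is bounded away from zero on far inputs. By continuity, for $g$ in a small ball $U$ around $g^\circ$, we have $m\,\ell_g(v^\circ)\le\ell_g(u)$ for all far $u$. Hence

$$R(T)\ge\sum_{s\le T}\ell_g(w_s),\qquad g\in U .$$

Shrink $U$ so that $\|v_1(g)-v^\circ\|\le\delta$ on $U$. The vector $d=w_s-v_1(g)$ is orthogonal to $w_s+v_1(g)$, so $|d^\top v^\circ|\le\delta\|d\|$. Thus $d^\top W_{g^\circ}d$ is at least a fixed positive multiple of $\|d\|^2$. After shrinking $U$ again, Lemma 2 gives

$$\ell_g(w_s)\ge d^\top W_gd\ge(1-\epsilon)\,d^\top W_{g^\circ}d .$$

Now apply Lemma 4 of the appendix with $x_s=W_{g^\circ}^{1/2}w_s$ and a smooth compactly supported $\psi$ that equals $W_{g^\circ}^{1/2}v_1(\cdot)$ on $U$. For almost every $g\in U$, almost surely,

$$\liminf_{T\to\infty} R(T)/\log T\ge(1-\epsilon)\operatorname{tr}\big(\psi'(g)V\psi'(g)^\top\big).$$

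At $g^\circ$ the right side equals $(1-\epsilon)^2C(g^\circ)$. By continuity, it is at least $(1-\epsilon)^3C(g)$ on $U$ if $U$ is small enough. Countably many such balls cover the simple systems. Letting $\epsilon\to0$ along a sequence proves the first claim, and Fatou's lemma gives the second. ∎

A null set must be excluded, since a constant policy has no regret on the systems for which its input is optimal.

**Theorem 2** *Let $\Sigma=\sigma^2I$, $b>0$ and $T\ge N\sigma^2/b^2$. For every policy there is a system with $\beta\le b$ and $\mathbb E\{R(T)\}\ge\sigma\sqrt{NT}/600$.*

*Proof:* Let $\rho=\min\{49/64,\,18/N\}$. We first find $h_1,\dots,h_K$ with $\|L(h_k)\|=1$ and

$$\frac1K\sum_k\|L(h_k)u\|^2\le\rho\qquad\text{for all unit }u. \tag{6}$$

For $N\le23$, take the two systems $z^{N-2}(1\pm z)/\varphi$, where $\varphi=(1+\sqrt5)/2$. The average in (6) is $(2u_0^2+u_1^2)/\varphi^2\le49/64$.

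For $N\ge24$, let $K=\lfloor(N-1)/2\rfloor$ and $\omega_k=2\pi k/N$. The vectors $a_k=(\sqrt{2/N}\cos\omega_km)_{0\le m<N}$, $1\le k\le K$, are orthonormal. By (1),

$$\sum_k\|L(a_k)u\|^2=\sum_k\|L(u)a_k\|^2\le\|L(u)\|_F^2\le N .$$

Evaluating the quadratic form of $L(a_k)$ at the unit-norm complex exponential of frequency $\omega_k$ gives

$$\|L(a_k)\|\ge\sqrt{2/N}\sum_{m<N}\Big(1-\frac mN\Big)\cos^2\omega_km=\sqrt{2/N}\,\Big(\frac N4+\frac12\Big)\ge\sqrt{N/8}.$$

So $h_k=a_k/\|L(a_k)\|$ satisfies (6), because $8/K\le18/N$.

Put $\gamma=\sigma/(8\sqrt{\rho T})\le b$ and $f_k=T^{-1}\sum_t\|L(h_k)u^t\|\in[0,1]$. Let $\mathrm P_0$ and $\mathrm P_k$ be the laws of the data under $g=0$ and $g=\gamma h_k$. By (6), the average of $\mathbb E_0f_k$ over $k$ is at most $\sqrt\rho\le7/8$. Also by (6), the average Kullback–Leibler divergence $\mathrm{KL}(\mathrm P_0\|\mathrm P_k)$ is at most $\gamma^2\rho T/(2\sigma^2)=1/128$.

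Pinsker's and Jensen's inequalities now give a $k$ with $\mathbb E_kf_k\le15/16$. The expected regret on that system is at least $\gamma T/16\ge\sigma\sqrt{NT}/600$. ∎

We now describe the policy. Let $n=2N$ and

$$D(h)=\operatorname{diag}\big(JL(h),-JL(h)\big).$$

The spectrum of $D(h)$ is symmetric about zero, and its largest eigenvalue is $\|L(h)\|$. The policy weights the estimated eigenvectors according to their gaps. Instead of sampling from this mixture, it plays the mixture's minimum-phase factor. The parameters $b,\sigma>0$ are intended as upper bounds on $\beta$ and $\|\Sigma\|^{1/2}$.

**Algorithm 1** Minimum-Phase Exploration (MPE)

Set $S_0=0$. For $t=1,2,\dots$:

1. Set $m_t=t/\log(\mathrm et)$ and $\tau_t=8\big[b^2+\sigma^2\big(N+m_t+n^{-1/2}\sum_{s<t}\kappa_s\big)\big]^{1/2}$.
2. Find $\nu_t>\|S_{t-1}\|$ such that $P_t=\tau_t^2(\nu_tI-S_{t-1})^{-2}$ has unit trace.
3. Let $Q_t$ be the sum of the two diagonal $N\times N$ blocks of $P_t$. Play $u^t=\mathrm{mp}(Q_t)$.
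4. Set $S_t=S_{t-1}+D(\hat g^t)$ and $\kappa_t=\operatorname{tr}P_t^{1/2}-\|P_t\|^{1/2}$.

Each round needs one eigendecomposition, one scalar root search and one spectral factorization. The horizon is not used.

## 4 POTENTIAL INEQUALITIES

For a symmetric $n\times n$ matrix $S$ and $\tau>0$, define

$$\Phi_\tau(S)=\min_{\nu>\lambda_{\max}(S)}\big\{\nu+\tau^2\operatorname{tr}(\nu I-S)^{-1}\big\}-2\tau .$$

At the minimizer, $P=\tau^2(\nu I-S)^{-2}$ has unit trace. Let $p_1\ge\dots\ge p_n$ be its eigenvalues, and put $\kappa=\sum_{j\ge2}\sqrt{p_j}\le\sqrt n$. The definition gives

$$\Phi_\tau(S)\ge\max\{\lambda_{\max}(S),\,\nu-\tau\},\qquad\Phi_\tau(0)\le2\sqrt n\,\tau,\qquad\Phi_\tau(S+X)\le\Phi_\tau(S)+\|X\|. \tag{7}$$

The expression being minimized is jointly convex in $(\nu,\tau)$. Hence $\Phi_\tau(S)$ is convex in $\tau$, and

$$\partial_\tau\Phi_\tau(S)=2\operatorname{tr}P^{1/2}-2\le2\kappa. \tag{8}$$

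The next lemma controls one round of MPE. Its bound does not involve the constant of Lemma 1(c), which can be exponential in $N$.

**Lemma 3** *Assume $\beta\le b$, $\Sigma\preceq\sigma^2I$ and $\tau^2\ge64[b^2+\sigma^2(N+m)]$, with $m\ge0$. Let $S=D(h)$, let $P$ and $\kappa$ be as above, and let $u=\mathrm{mp}(Q)$, where $Q$ is the sum of the diagonal blocks of $P$. Put $r=\beta-\operatorname{tr}(PD(g))$ and $X=D(g+e/u)$, with $e\sim\mathcal N(0,\Sigma)$. Then $\ell_g(u)\le r$, and*

$$\mathbb E\{\Phi_\tau(S+X)\}\le\Phi_\tau(S)+\beta-\frac r2+\frac{8\sigma^2\kappa}{\tau}+\mathrm e^{-m}\big(\Phi_\tau(S)+\tau\big). \tag{9}$$

*Proof:* By Lemma 1(a) and the Cauchy–Schwarz inequality,

$$\|L(g)u\|^2\ge\operatorname{tr}\big(PD(g)^2\big)\ge\big(\operatorname{tr}PD(g)\big)^2 ,$$

so $\ell_g(u)\le r$.

Let $E=D(e/u)$. The matrix $P$ is block diagonal, and its blocks are positive and sum to $Q$. Lemma 1(b) therefore gives $\operatorname{tr}(EPE)\le\|e\|^2$ and $\mathbb E\{EPE\}\preceq\sigma^2I$. In an eigenbasis of $P$, these imply

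$$\|EP^{1/2}\|_F\le\|e\|,\qquad\sum_ip_i\,\mathbb E\{E_{ij}^2\}\le\sigma^2\quad\text{for every }j. \tag{10}$$

Define

$$\alpha=p_1E_{11},\qquad\tilde E=E-\alpha I,\qquad B=\beta I-D(g),\qquad Y=\tilde E-B .$$

Then $X=Y+(\beta+\alpha)I$, $\;0\preceq B\preceq2\beta I$ and $\operatorname{tr}(PB)=r$. For a symmetric matrix $A$, write

$$\|A\|_P^2=\operatorname{tr}(PAP^{1/2}A)=\sum_{i,j}p_i\sqrt{p_j}\,A_{ij}^2 .$$

We bound $\delta=\Phi_\tau(S+X)-\Phi_\tau(S)-\operatorname{tr}(PX)$ in two cases.

*Case $\|e\|\le\tau/4$.* The symmetric matrix $P^{1/4}EP^{1/4}$ is similar to $EP^{1/2}$, so its norm is at most $\|e\|$ by (10). Also $|\alpha|\le\|e\|$. Hence $\Omega=P^{1/4}YP^{1/4}/\tau\preceq I/2$, and

$$(I-\Omega)^{-1}\preceq I+\Omega+2\Omega^2 .$$

The point $\nu+\beta+\alpha$ is feasible in the minimum defining $\Phi_\tau(S+X)$, because

$$(\nu+\beta+\alpha)I-S-X=\tau P^{-1/4}(I-\Omega)P^{-1/4}\succ0 .$$

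Evaluating at this point gives $\delta\le2\|Y\|_P^2/\tau$.

Since $\tilde E$ has zero mean, $\mathbb E\|Y\|_P^2=\|B\|_P^2+\mathbb E\|\tilde E\|_P^2$. Here $\|B\|_P^2\le\operatorname{tr}(PB^2)\le2\beta r$. We split $\mathbb E\|\tilde E\|_P^2$ into three groups of terms and apply (10) to each.

- The terms with $j\ge2$ contribute at most $\sum_{j\ge2}\sqrt{p_j}\,(2\sigma^2+2p_j\mathbb E\alpha^2)\le\frac52\sigma^2\kappa$, since $\mathbb E\alpha^2\le p_1\sigma^2$ and $p_1p_j\le\frac14$.
- The terms with $j=1$ and $i\ge2$ contribute at most $\sigma^2\kappa$, since $p_i\sqrt{p_1}\le\sqrt{p_i}\,p_1$ and $E$ is symmetric.
- The term $i=j=1$ contributes at most $\sigma^2\sqrt{p_1}(1-p_1)^2\le\frac12\sigma^2\kappa$, since $1-p_1\le\kappa$.

As $\tau\ge8\beta$, this case contributes at most $8\sigma^2\kappa/\tau+r/2$ to $\mathbb E\delta$.

*Case $\|e\|>\tau/4$.* Put $w=4\|e\|/\tau>1$. The spectrum of $S$ is symmetric, so $\Phi_\tau(S)\ge0$ and $\|P^{-1/2}\|\le2\nu/\tau$. By (7), (10) and $2\beta\le\|e\|$,

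$$\delta\le2\|X\|\le2\beta+4\|e\|\nu/\tau\le\tfrac54w\,\big(\Phi_\tau(S)+\tau\big).$$

Let $k=\tau^2/(64\sigma^2)\ge N+m$, so that $kw^2=\|e\|^2/(4\sigma^2)$. Then

$$\tfrac54\,\mathbb E\{w\,\mathbb 1\{w>1\}\}\le\tfrac54\,\mathbb E\{\mathrm e^{k(w^2-1)}\}\le\tfrac54\,2^{N/2}\mathrm e^{-N-m}\le\mathrm e^{-m}.$$

Adding the two contributions to $\mathbb E\operatorname{tr}(PX)=\beta-r$ proves (9). ∎

## 5 OPTIMALITY OF MINIMUM-PHASE EXPLORATION

We can now prove the main result. The finite-time bounds come from summing (9). The sharp constant follows by showing that MPE soon puts almost all of its weight on one eigenvector.

**Theorem 3** *If $\beta\le b$ and $\Sigma\preceq\sigma^2I$, then for every $T\ge1$, MPE satisfies*

$$\mathbb E\{R(T)\}\le c\,\Big(\min\Big\{\sigma\sqrt{NT},\ \sum_{i=2}^N\frac{\sigma^2\log^2(\mathrm eT)}{\Delta_i}\Big\}+\sigma N+b\sqrt N\Big), \tag{11}$$

*where $1/0=\infty$. Moreover, for every simple $g$, every $\Sigma\succ0$ and any $b,\sigma>0$,*

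$$\mathbb E\{R(T)\}\le C(g)\log T+O(\log\log T). \tag{12}$$

By Theorem 1, the constant in (12) is optimal at almost every system. By Theorem 2, the minimax regret over $\{\beta\le b,\ \Sigma\preceq\sigma^2I\}$ is $\Theta(\sigma\sqrt{NT})$ for all $T\ge\max\{N,\,N\sigma^2/b^2,\,b^2/\sigma^2\}$.

*Proof of (11):* Let $r_t=\beta-\operatorname{tr}(P_tD(g))\ge0$, and put

$$z_t=\sigma^2\,\mathbb E\{\kappa_t/\tau_t\},\qquad\epsilon_t=\mathrm e^{-m_t},\qquad\phi_t=\mathbb E\{\Phi_{\tau_t}(S_t)\},\qquad\phi_0=\Phi_{\tau_1}(0).$$

The $\phi_t$ are finite by Lemma 1(c). For $t\ge2$ we have $0\le\tau_t^2-\tau_{t-1}^2\le128\sigma^2\le\tau_1^2$. Hence $\tau_t\le\sqrt t\,\tau_1$ and $\tau_t-\tau_{t-1}\le128\sigma^2/\tau_t$. Convexity in $\tau$ and (8) give

$$\mathbb E\{\Phi_{\tau_t}(S_{t-1})\}\le\phi_{t-1}+256z_t .$$

Applying Lemma 3 conditionally on the past, we obtain

$$\phi_t\le(1+\epsilon_t)\phi_{t-1}+\beta-\tfrac12\mathbb Er_t+520z_t+\epsilon_t\sqrt t\,\tau_1. \tag{13}$$

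Let $\Gamma=\sqrt n\,\tau_1+\sum_{t\le T}z_t$ and $\bar R=\sum_{t\le T}\mathbb Er_t\ge\mathbb E\{R(T)\}$. The sum $\sum_tt\epsilon_t$ is a finite universal constant. Dropping $r_t$ and iterating (13) gives $\phi_t\le c(t\beta+\Gamma)$ for $t\le T$. Since $\beta\le\Gamma$, it follows that $\sum_{t\le T}\epsilon_t\phi_{t-1}\le c\Gamma$. Summing (13) and using (7), we get

$$\tfrac12\bar R+\big(\mathbb E\|S_T\|-T\beta\big)\le c\,\Gamma. \tag{14}$$

The term in parentheses is nonnegative by Jensen's inequality, because $\mathbb ES_T=TD(g)$. Also $\sqrt n\,\tau_1\le c(\sigma N+b\sqrt N)$. It remains to bound $\sum_tz_t$ in two ways.

First, $\kappa_t/\sqrt n\le N$ implies $\tau_t^2\ge64\sigma^2n^{-1/2}\sum_{s\le t}\kappa_s$. Therefore

$$\sum_{t\le T}z_t\le\frac{\sigma n^{1/4}}4\,\mathbb E\Big(\sum_{t\le T}\kappa_t\Big)^{1/2}\le\frac\sigma4\sqrt{nT}, \tag{15}$$

which gives the first term of the minimum.

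Second, suppose that $g$ is simple and let $H=\sum_{i\ge2}1/\Delta_i$. The eigenvalues $0=d_1<d_2\le\dots\le d_n$ of $\beta I-D(g)$ are the numbers $\beta\pm|\lambda_i|$, so $\sum_{j\ge2}1/d_j\le3H$. Von Neumann's trace inequality gives $r_t\ge\sum_jp_jd_j$, where $p_j$ are the eigenvalues of $P_t$ in decreasing order. By Cauchy–Schwarz, $\kappa_t^2\le3Hr_t$. Since $\tau_t^2\ge64\sigma^2m_t$ and $\sum_{t\le T}1/m_t\le\log^2(\mathrm eT)$,

$$\sum_{t\le T}z_t\le\frac\sigma8\sqrt{3H\bar R}\,\log(\mathrm eT).$$

Inserting this into (14) and solving for $\bar R$ gives the second term. ∎

*Proof of (12):* Note that $S_t=tD(\bar g^t)$. By (4), we have $\|L(\bar g^t-g)\|\le\Delta_2/4$ outside an event of probability $O(t^{-2})$. When this inequality holds, the two largest eigenvalues of $S_t$ differ by at least $t\Delta_2/2$, so $\kappa_{t+1}\le2n\tau_{t+1}/(t\Delta_2)$. Hence

$$\mathbb E\kappa_t^2=O\big(t^{-2}\,\mathbb E\tau_t^2\big).$$

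From $\tau_t^2=O(t)$ we get $\mathbb E\kappa_t=O(t^{-1/2})$. The definition of $\tau_t$ then gives $\mathbb E\tau_t^2=O(t/\log t)$, and so $\mathbb E\kappa_t^2=O(1/(t\log t))$.

Let $p_1=\|P_{t+1}\|$. There is a top right singular vector $\hat v$ of $L(\bar g^t)$ with $Q_{t+1}\succeq p_1\hat v\hat v^\top$. By Lemma 1(a), $\|L(g)u^{t+1}\|\ge p_1\|L(g)\hat v\|$. Since $1-p_1\le\kappa_{t+1}^2$, relations (4) and (5) give

$$\mathbb E\ell_g(u^{t+1})\le\operatorname{tr}\big(M_g\operatorname{cov}\bar g^t\big)+O(t^{-3/2})+\beta\,\mathbb E\kappa_{t+1}^2. \tag{16}$$

In particular $\mathbb E\ell_g(u^t)=O(1/t)$, so Lemma 2 implies $\mathbb E\min_\pm\|u^t\pm v_1\|=O(t^{-1/2})$. By Lemma 1(c), the even map $u\mapsto L(u)^{-1}\Sigma L(u)^{-\top}$ is Lipschitz on minimum-phase inputs. Consequently,

$$\operatorname{cov}\bar g^t=\frac1{t^2}\sum_{s\le t}\mathbb E\{L(u^s)^{-1}\Sigma L(u^s)^{-\top}\}=\frac{V_g}t+O(t^{-3/2}). \tag{17}$$

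Thus $\mathbb E\ell_g(u^{t+1})\le C(g)/t+O(1/(t\log t))$. Summing over $t$ completes the proof. ∎

**Remark 2** *Consider the greedy policy that starts with an impulse and then plays $\mathrm{mp}(\hat v\hat v^\top)$. It satisfies (16) without the last term, so its regret is at most $C(g)\log T+O(1)$ at every simple system. In our analysis, the exploration of MPE serves only to obtain the uniform bound (11).*

We turn to TS, with $\Sigma$ known and a flat prior on $g$. After one impulse experiment, it draws a system from the posterior at each round and plays that system's most amplified input.

**Theorem 4** *For every simple $g$, TS satisfies $\mathbb E\{R(T)\}/\log T\to2C(g)$.*

*Proof:* Put

$$\Lambda_t=\sum_{s\le t}L(u^s)^\top\Sigma^{-1}L(u^s),\qquad\xi_t=\sum_{s\le t}L(u^s)^\top\Sigma^{-1}e^s .$$

The sample drawn after round $t$ is $g+h_t$, where $h_t=\Lambda_t^{-1}\xi_t+\Lambda_t^{-1/2}\zeta_t$ and $\zeta_t$ is an independent standard Gaussian vector. The sample is almost surely simple. By Lemma 1(d) and (c), all inputs are minimum phase and $t\Lambda_t^{-1}$ is uniformly bounded.

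Burkholder's inequality gives $\mathbb E\|\xi_t\|^4=O(t^2)$, so $\mathbb E\|h_t\|^4=O(t^{-2})$. It follows that $u^t\to v_1$ in probability, up to sign. Hence $\Lambda_t/t\to V_g^{-1}$ in probability and in mean, and $\mathbb E\{\xi_t\xi_t^\top\}/t=\mathbb E\Lambda_t/t\to V_g^{-1}$. By uniform integrability,

$$t\,\mathbb E\{h_th_t^\top\}\to V_gV_g^{-1}V_g+V_g=2V_g .$$

Lemma 2 now gives $t\,\mathbb E\ell_g(u^{t+1})\to2C(g)$. ∎

Posterior sampling thus doubles the error covariance while adding no information to first order.

## 6 APPLICATION TO $\mathcal H_\infty$-NORM ESTIMATION

The gain $\beta$ increases to $\|G\|_\infty$ as $N$ grows, with an error $O(N^{-2})$ for exponentially stable systems [6]. This error takes the place of the frequency discretization error in [1]. To estimate $\beta$, we use $\hat\beta(T)=\|L(\bar g^T)\|$.

**Corollary 1** *Under MPE, if $\beta\le b$ and $\Sigma\preceq\sigma^2I$, then*

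$$0\le\mathbb E\hat\beta(T)-\beta\le c\,\big(\sigma\sqrt{NT}+\sigma N+b\sqrt N\big)/T .$$

*For every simple $g$ and every $\Sigma\succ0$, we have $T\,\mathbb E\{(\hat\beta(T)-\beta)^2\}\to\sigma_1^2$.*

*Proof:* Since $\|S_T\|=T\hat\beta(T)$, the first claim follows from (14) and (15). For the second, uniformly in $h$,

$$\|L(g+h)\|-\beta=\operatorname{sign}(\lambda_1)\,v_1^\top JL(v_1)h+O(\|h\|^2).$$

Apply this to $h=\bar g^T-g$, and use (4) and (17). ∎

For $\Sigma=\sigma^2I$ the limit is $\sigma^2$, which matches the Cramér–Rao bound over all adaptive designs. Indeed, under any policy the Fisher information in the direction $g$ is $\sigma^{-2}\sum_t\mathbb E\|L(g)u^t\|^2\le T\beta^2/\sigma^2$. The derivative of the gain in that direction is $\beta$, so the bound is at least $\sigma^2/T$.

### 6.1 An illustrative example

Take the two-tap filter $g=1+z$, also studied in [6], with $\Sigma=\sigma^2I$. Then $JL(g)$ is the adjacency matrix of a path with a loop at one end. Its eigenvalues are $2\cos((2k-1)\vartheta)$ for $k=1,\dots,N$, where $\vartheta=\pi/(2N+1)$. Hence $\beta=2\cos\vartheta$, and the sum in (2) telescopes:

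$$C(g)=\frac{\sigma^2}{2\beta}\sum_{k=2}^N\cot(k\vartheta)\cot((k-1)\vartheta)=\frac{\sigma^2}{4\cos\vartheta}\Big(\cot^2\vartheta-\cot\vartheta\tan\frac\vartheta2-N+1\Big).$$

For large $N$, $C(g)\sim\sigma^2N^2/\pi^2$, while $\|G\|_\infty-\beta\sim\pi^2/(4N^2)$. Halving the approximation error by lengthening the experiments therefore doubles the optimal regret constant.

## 7 CONCLUSIONS

We have determined the optimal regret of gain estimation for experiments that start from rest, both at almost every system and in the worst case. Minimum-phase inputs allow one deterministic policy to attain both optima, whereas Thompson Sampling loses a factor of two.

Some questions remain open. We have not determined the minimax regret for short horizons, where the terms $\sigma N+b\sqrt N$ in (11) may dominate. We also do not know whether $\log^2T$ in (11) can be reduced to $\log T$ while keeping (12). Finally, Lemma 1 uses the commutativity of scalar convolution, so our results do not cover systems with several inputs.

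## APPENDIX

The following auxiliary bound is of the type introduced by Rissanen [18]. We prove the form needed for Theorem 1.

**Lemma 4** *Let $V\succ0$, and let $Z_1,Z_2,\dots$ be independent $\mathcal N(g,V)$ vectors. Let $\psi:\mathbb R^N\to\mathbb R^N$ be smooth and compactly supported. Let $x_s$ be bounded functions of $Z_1,\dots,Z_{s-1}$ and of an independent random seed whose law does not depend on $g$. Then for almost every $g$, almost surely,*

$$\liminf_{T\to\infty}\frac1{\log T}\sum_{s\le T}\|x_s-\psi(g)\|^2\ge\operatorname{tr}\big(\psi'(g)V\psi'(g)^\top\big).$$

*Proof:* By Fubini's theorem, it suffices to argue almost surely under the prior $g\sim\mathcal N(0,V)$. Given the seed and $Z_1,\dots,Z_{s-1}$, the posterior mean is $\mu_s=s^{-1}\sum_{r<s}Z_r$, and $\mu_{s+1}-\mu_s$ has law $\mathcal N(0,V/(s(s+1)))$.

The error $d_s=g-\mu_s$ is the running average of the independent $\mathcal N(0,V)$ vectors $g,\,g-Z_1,\,g-Z_2,\dots$. The law of the iterated logarithm gives $\|d_s\|^2=O(s^{-1}\log\log s)$. Moreover,

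$$\frac1{\log T}\sum_{s\le T}d_sd_s^\top\to V\quad\text{almost surely}. \tag{18}$$

To see this, fix a vector $x$. The variable $(x^\top d_s)^2$ has mean $x^\top Vx/s$, and its covariance with $(x^\top d_{s'})^2$ is $2(x^\top Vx)^2/s'^2$ for $s\le s'$. The sum up to $T$ therefore has variance $O(\log T)$. Chebyshev's inequality and the Borel–Cantelli lemma give convergence along $T=\lceil\mathrm e^{k^2}\rceil$. Monotonicity and polarization then give (18).

Put $a_s=x_s-\psi(\mu_s)$ and $b_s=\psi'(\mu_s)^\top a_s$. Taylor's formula gives

$$x_s-\psi(g)=a_s-\psi'(\mu_s)d_s+O(\|d_s\|^2).$$

The remainders are square summable, so they may be dropped by the triangle inequality in $\ell_2$. With $A_T=\sum_{s\le T}\|a_s\|^2$, what is left is

$$A_T+\sum_{s\le T}\|\psi'(\mu_s)d_s\|^2-2\sum_{s\le T}b_s^\top d_s. \tag{19}$$

By (18) and $\mu_s\to g$, the middle term divided by $\log T$ converges to the claimed bound.

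For the last term, let $B_s=\sum_{r\le s}b_r$. Summation by parts gives

$$\sum_{s\le T}b_s^\top d_s=B_T^\top d_{T+1}+\sum_{s\le T}B_s^\top(\mu_{s+1}-\mu_s).$$

The first term on the right is $O(\sqrt{A_T\log\log T})$ by Cauchy–Schwarz. The second is a square-integrable martingale. By Hardy's inequality, its predictable variation is at most

$$\|V\|\sum_{s\le T}\|B_s/s\|^2\le4\|V\|\sum_{s\le T}\|b_s\|^2=O(A_T).$$

By the martingale strong law, it is $o(A_T)+O(1)$ almost surely. Hence the first and last terms of (19) sum to at least $-O(\log\log T)$, which proves the lemma. ∎

## References

[1] M. I. Müller and C. R. Rojas, "Gain estimation of linear dynamical systems using Thompson Sampling," in *AISTATS*, 2019.

[2] M. I. Müller, P. E. Valenzuela, A. Proutiere, and C. R. Rojas, "A stochastic multi-armed bandit approach to nonparametric $\mathcal H_\infty$-norm estimation," in *IEEE Conference on Decision and Control*, 2017.

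[3] M. I. Müller and C. R. Rojas, "Asymptotically optimal bandits under weighted information," arXiv:2105.14114, 2021.

[4] B. Wahlberg, M. Barenthin Syberg, and H. Hjalmarsson, "Non-parametric methods for $\mathcal L_2$-gain estimation using iterative experiments," *Automatica*, vol. 46, no. 8, pp. 1376–1381, 2010.

[5] C. R. Rojas, T. Oomen, H. Hjalmarsson, and B. Wahlberg, "Analyzing iterations in identification with application to nonparametric $\mathcal H_\infty$-norm estimation," *Automatica*, vol. 48, no. 11, pp. 2776–2790, 2012.

[6] S. Tu, R. Boczar, and B. Recht, "On the approximation of Toeplitz operators for nonparametric $\mathcal H_\infty$-norm estimation," in *American Control Conference*, 2018.

[7] S. Tu, R. Boczar, and B. Recht, "Minimax lower bounds for $\mathcal H_\infty$-norm estimation," arXiv:1809.10855, 2018.

[8] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *NIPS*, 2011.

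[9] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," in *NIPS*, 2014.

[10] W. Kotłowski and G. Neu, "Bandit principal component analysis," in *COLT*, 2019.

[11] M. Blanchard, D. Ostrovskii, and A. Saha, "Bandit PCA with minimax optimal regret," arXiv:2607.10936, 2026.

[12] J. F. Claerbout, *Earth Soundings Analysis: Processing versus Inversion*. Blackwell, 1992.

[13] C. Carathéodory and L. Fejér, "Über den Zusammenhang der Extremen von harmonischen Funktionen mit ihren Koeffizienten und über den Picard–Landau'schen Satz," *Rendiconti del Circolo Matematico di Palermo*, vol. 32, 1911.

[14] Z. Allen-Zhu, Z. Liao, and L. Orecchia, "Spectral sparsification and regret minimization beyond matrix multiplicative updates," in *STOC*, 2015.

[15] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *COLT*, 2009.

[16] S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen, "Follow the leader if you can, hedge if you must," *Journal of Machine Learning Research*, vol. 15, 2014.

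[17] J. Zimmert and Y. Seldin, "Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits," *Journal of Machine Learning Research*, vol. 22, 2021.

[18] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Transactions on Information Theory*, vol. 30, no. 4, 1984.

[19] T. L. Lai, "Asymptotically efficient adaptive control in stochastic regression models," *Advances in Applied Mathematics*, vol. 7, 1986.
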